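\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{claim}{Claim}

\title{\scshape Spread optima and concentration in random minimum weight problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the elements of a finite set carry i.i.d.\ weights $X_i$, where $X_i^q$ is standard uniform or exponential for a fixed $q>0$. For a family $\F$ of subsets, let
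\[
M:=\min_{F\in\F}\sum_{i\in F}X_i .
\]
We prove that if the minimising set is $\kappa$-spread, then $\Var M=O(\kappa^{-1/q}\,\E M)$, with a corresponding subgaussian lower tail. The same holds with $\lambda$ in place of $\kappa^{-1/q}$ if, for every $k$, setting any $k$ fixed weights to zero lowers $\E M$ by at most $\lambda k$. Both variance bounds are best possible up to a constant, and neither requires that partial solutions can be completed cheaply.

We deduce necessary and sufficient conditions for sharp concentration of $M$ for all transitive families, and for all isomorphism-invariant families of subgraphs of $K_n$.
\end{abstract}

\section{Introduction}
\subsection{Random minimum weight problems}
Let $S$ be a finite set whose elements carry i.i.d.\ non-negative weights $X_i$, and write $X_G:=\sum_{i\in G}X_i$. For a non-empty family $\F$ of non-empty subsets of $S$, we study
\[
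M=M(\F):=\min_{F\in\F}X_F,\qquad \mu:=\E M,
\]
together with the set $F^*$ that attains the minimum. Our weights are continuous, so $F^*$ is almost surely unique. Along a sequence of such problems, $M$ is \emph{sharply concentrated} if $M/\mu\to1$ in probability.

With $U(0,1)$ edge weights, the minimum spanning tree and the random assignment problem are sharply concentrated~\cite{frieze,aldous-zeta}, while the lightest copy of a fixed clique in $K_n$ is not~\cite{fps}. Larsson Danielsson~\cite{ld} asked which families are sharply concentrated. He showed that it suffices for $\F$ to be \emph{patchable}. Roughly speaking, if the members have size at most $\ell$, then every member with $O(\sqrt\ell)$ elements deleted should be completable at cost $o(\mu)$ using fresh weights. He also asked whether patchability is related to \emph{spread}, the property through which Frankston, Kahn, Narayanan and Park~\cite{fknp} bound $\mu$ from above.

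We show that spread controls the fluctuations of $M$, whether or not $\F$ is patchable. Suppose that the weights are uniform or exponential, and that $\Pr(J\subseteq F^*)\le\kappa^{-|J|}$ for every $J\subseteq S$. Our main theorem then gives
\[
\Var M\le C\mu/\kappa
\qquad\text{and}\qquad
\Pr\big(M\le(1-\delta)\mu\big)\le e^{-c\delta^2\kappa\mu}
\]
for all $\delta>0$, with absolute constants $C,c>0$.

If $\F$ is transitive, for instance if it consists of the copies of one graph in $K_n$, then $F^*$ is a uniformly random member of $\F$ and the hypothesis is a matter of counting. In this case $M$ is sharply concentrated if and only if $\kappa\mu\to\infty$ for the largest admissible $\kappa$ (theorem~\ref{thm:transitive}). For any isomorphism-invariant family of graphs, we show that concentration can only fail because of a subgraph of bounded size (theorem~\ref{thm:graphs}).

\subsection{Concentration inequalities}
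Direct applications of the bounded differences method or of Talagrand's inequality~\cite{talagrand} charge each weight its worst-case effect on $M$, which is often far larger than its typical effect. There are versions that use typical differences~\cite{warnke}, and recently one that uses the norm of an averaged certificate~\cite{average}. These ask for information about individual instances, as patchability asks for information about individual partial solutions. The second half of our main theorem only requires a Lipschitz condition on the \emph{expected} optimum.

For first passage percolation with exponential weights on an arbitrary graph, Aldous~\cite{aldous-weak} proved that the passage time is concentrated exactly when the heaviest edge of the optimal path is negligible. For a general family, that criterion leaves the problem of ruling out heavy elements in $F^*$. This is one of the main tasks in our proof.

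Our result for graph families is modelled on the theorem of Friedgut and Bourgain~\cite{friedgut} that a coarse threshold has a local cause. The Lipschitz half of our main theorem is a quantitatively sharp statement of this kind for minimum weight problems: if $\Var M\ge\eps\mu^2$, then there is a non-empty set of $O(1/\eps)$ elements such that making them free lowers the mean by $\Omega(\eps\mu)$ per element.

More is known for some individual families. For random assignment, W\"astlund~\cite{wastlund} found the asymptotic variance with exponential weights, and Mordant~\cite{mordant} proved a central limit theorem with uniform weights. In both cases the variance has order $1/n$, which is the upper bound that our general inequality gives.

\subsection{Notation}
The letters $C$ and $c$ denote positive constants that depend only on the parameter $q$ of assumption~\ref{ass}, and may change from line to line. We write $X$ for a generic weight and $x_+:=\max(x,0)$. Subgraphs of $K_n$ are identified with their edge sets, and $v(G)$ and $e(G)$ count the vertices and edges of $G$.

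\section{Results}
\subsection{Spread and Lipschitz conditions}
For $T\subseteq S$, let
\[
M_T:=\min_{F\in\F}X_{F\setminus T}
\]
be the optimum when the elements of $T$ are made free.

\begin{definition}
A random set $F\subseteq S$ is \emph{$\kappa$-spread} if $\Pr(J\subseteq F)\le\kappa^{-|J|}$ for every $J\subseteq S$. The family $\F$ is \emph{$\lambda$-Lipschitz in mean} if $\E M-\E M_T\le\lambda|T|$ for every $T\subseteq S$.
\end{definition}

The first notion is due to Talagrand~\cite{talagrand-small}. In the second, $T$ is fixed before the weights are drawn, and the optimal sets for $M$ and $M_T$ need have nothing in common.

\subsection{Distribution of the weights}
Except in section~\ref{sec:other}, we assume the following throughout.

\begin{assumption}\label{ass}
For some fixed $q>0$, the variable $X^q$ is either uniform on $(0,1)$ or exponential with mean $1$.
\end{assumption}

These are the standard weights of pseudo-dimension $q$. Their density is at most $qx^{q-1}$, so $\Pr(X\le x)\le x^q$.

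\subsection{A `spread' concentration inequality}
\begin{theorem}\label{thm:main}
Let the weights satisfy assumption~\ref{ass}, let $\lambda>0$, and suppose that at least one of the following holds:
\begin{itemize}
\item[(S)] $F^*$ is $\kappa$-spread, and $\lambda=\kappa^{-1/q}$;
\item[(L)] $\F$ is $\lambda$-Lipschitz in mean.
\end{itemize}
Then, for a constant $C=C(q)$ and all $\beta\ge0$,
\begin{equation}\label{eq:main}
\log\E e^{-\beta(M-\mu)}\le C\lambda\mu\beta^2 .
\end{equation}
In particular, for all $x\ge0$,
\[
\Var M\le2C\lambda\mu
\qquad\text{and}\qquad
\Pr(M\le\mu-x)\le\exp\Big(-\frac{x^2}{4C\lambda\mu}\Big).
\]
\end{theorem}

Thus $M$ is sharply concentrated whenever $\lambda=o(\mu)$. Neither $|S|$ nor the sizes of the members of $\F$ enter the bounds.

To see that the variance bound is sharp, split $S$ into $\ell$ blocks of size $\kappa$, and let $\F$ consist of the sets with one element in each block. If $X^q$ is exponential, then $M$ is a sum of $\ell$ independent copies of $\kappa^{-1/q}X$. Both (S) and (L) hold with $\lambda$ of order $\kappa^{-1/q}$, and $\Var M$ has order $\lambda\mu$.

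\subsection{Proof strategy for theorem~\ref{thm:main}}
Fix a level $\theta$, and consider two replicas of the weights that are independent below $\theta$ but share their values above $\theta$. As $\theta$ grows, the replicas pass from identical to independent. We bound the fluctuations of $M$ by an integral over $\theta$. Its main term involves the expected weight $R$ of the elements heavier than $\theta$ that the two optimal sets have in common.

The key step is a bound on $R$. Let $I$ be the set of elements heavier than $\theta$ in the first optimal set. Making $I$ free saves the second replica at least $R$ on average. Since $I$ is random, (L) does not apply to it directly. However, learning that a set is optimal can only push the other weights up. So the second replica with $I$ free is, on average, at least as expensive as a fresh instance with $I$ free. This gives $R\le\lambda\E|I|$, and $\int_0^\infty\E|I|\,d\theta=\mu$ explains the product $\lambda\mu$.

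To control the integral, we also need elements much heavier than $\lambda$ to be rare in $F^*$. This follows from the lower tail bound that we are trying to prove, because such elements can be made lighter at a small cost in probability. We therefore work under exponentially tilted measures, and bound the best constant in~\eqref{eq:main} in terms of itself. Tilting may destroy (L), so we allow any set to be made free at a fixed price per element, and optimise over that set. In case (S), a final step uses spread to raise the price.

Expressing a variance through the overlap of perturbed optimisers is an idea from Chatterjee's work~\cite{chatterjee}, and the tilting belongs to the entropy method~\cite{blm}. Comparing two conditionally independent solutions is also central to the proof of the spread lemma in~\cite{mnsz}.

\section{Applications}
We will use two elementary lemmas, both here and in the proof of theorem~\ref{thm:main}. Their proofs are postponed to the end of section~\ref{sec:proofs}. For $y>0$, let
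\[
N(y):=|\{i\in F^*:X_i>y\}|,\qquad \Xi(y):=\sum_{i\in F^*}(X_i-y)_+ .
\]

\begin{lemma}\label{lem:lower}
Let $c_0:=(q+1)\log2$. For every $y>0$ and measurable $\phi\ge0$,
\[
\E\big[e^{-c_0N(y)}\,\phi\big(M-\Xi(y)/2\big)\big]\le\E\,\phi(M).
\]
Consequently, if $M$ is sharply concentrated, then $\max_{i\in F^*}X_i/\mu\to0$ in probability.
\end{lemma}

Given $T\subseteq S$ and $s\ge0$, we \emph{cap} the weights by replacing $X_i$ with $\min(X_i,s)$ for $i\in T$. Let $M^{(s)}$ be the optimum for the capped weights. Take the first optimal set in some fixed ordering of $\F$, and let $J_s$ be the set of its elements whose weights were changed.

\begin{lemma}\label{lem:cap}
For $J\subseteq T$ and $0\le z<s$,
\[
\Pr(J_s=J)\,\Pr(z<X\le s)^{|J|}\le\Pr(X>s)^{|J|}\,\Pr\big(J\subseteq\{i\in F^*:X_i>z\}\big).
\]
\end{lemma}

\subsection{Transitive families}
Call $\F$ \emph{transitive} if it is the orbit of a single set under a group of permutations of $S$.

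\begin{theorem}\label{thm:transitive}
Let $\F$ be transitive, with members of size $\ell$. Let $\kappa$ be the largest number for which a uniformly random member is $\kappa$-spread. Under assumption~\ref{ass},
\begin{equation}\label{eq:transitive}
\frac{\Var M}{\mu^2}\le\frac{C}{\kappa^{1/q}\mu}\le\frac{C'}{\ell}\Big(\frac{|\F|^{1/\ell}}{\kappa}\Big)^{1/q},
\end{equation}
where $C$ and $C'$ depend only on $q$. Along any sequence of transitive families, $M$ is sharply concentrated if and only if $\kappa^{1/q}\mu\to\infty$.
\end{theorem}

\begin{proof}
By symmetry $F^*$ is uniform on $\F$, so theorem~\ref{thm:main} gives the first inequality and the `if' part. For the second inequality we use the first moment bound, as in~\cite[Section 6.2]{ld}. Each member $F$ satisfies
\[
\Pr(X_F\le x)\le\frac{\Gamma(1+q)^\ell\,x^{q\ell}}{\Gamma(1+q\ell)}\le(Cx/\ell)^{q\ell},
\]
and a union bound gives
\begin{equation}\label{eq:first}
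\mu\ge c\,\ell\,|\F|^{-1/(q\ell)} .
\end{equation}

Now suppose that $M$ is sharply concentrated, and fix $\delta>0$. By lemma~\ref{lem:lower}, the event $\mathcal E$ that all weights in $F^*$ are at most $\delta\mu$ eventually has probability at least $1/2$. This event is invariant under the group, so $F^*$ remains uniform when we condition on it. For non-empty $J$ we get
\[
\Pr(J\subseteq F^*)=\Pr(J\subseteq F^*\mid\mathcal E)\le2(\delta\mu)^{q|J|}.
\]
Hence $\kappa\mu^q\ge1/(2\delta^q)$ eventually, and $\delta$ was arbitrary.
\end{proof}

For $U(0,1)$ weights, \cite[Theorem 1.7]{fknp} states that $\mu=O(\ell/\kappa)$. So a transitive family also has $\Var M=O(\ell/\kappa^2)$.

We can now compare spread with patchability for transitive families. Patchability implies sharp concentration~\cite{ld}, and therefore forces $\kappa^{1/q}\mu\to\infty$. The converse is false. Take $U(0,1)$ weights, and let $\F$ consist of $\ell^{2\ell}$ pairwise disjoint $\ell$-sets, with $\ell\to\infty$. Then $\kappa=\ell^2$, and \eqref{eq:transitive} gives $\Var M=O(\mu^2/\ell)$. With probability at least $1-1/e$ some member has all its weights below $\ell^{-2}$, so $\mu=O(1/\ell)$. If just one element $i$ is deleted from a member, any completion costs at least $\min(X_i,M)$, which is $(1-o(1))\mu$ with high probability.

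\subsection{Minimum copy of a graph}
For a graph $H$ with at least one edge, let $d(H)$ be the maximum of $e(G)/(v(G)-1)$ over its subgraphs $G$ with at least two vertices.

\begin{corollary}
Let $H$ be an $n$-vertex graph with maximum degree $D\ge1$ and $d=d(H)$, and let $\F$ be the family of its copies in $K_n$. Under assumption~\ref{ass},
\[
\Var M\le C(D/n)^{1/(qd)}\mu .
\]
Suppose in addition that $D$ is bounded, and that either $d=e(H)/(n-1)$ or $H$ is an $H_0$-factor for a fixed graph $H_0$. Then, uniformly in $\delta>0$,
\[
\Var M=O(\mu^2/n)\qquad\text{and}\qquad\Pr\big(M\le(1-\delta)\mu\big)\le e^{-\Omega(\delta^2n)}.
\]
\end{corollary}

\begin{proof}
The spread is given by a standard count. Let $J$ be an edge set that embeds in $H$, spans $v$ vertices and has $t$ components. Then $|J|\le d(v-t)$ and $v\le2|J|$. There are at most $n^tD^{v-t}$ embeddings of $J$ in $H$, so
\[
\Pr(J\subseteq F^*)\le\frac{n^tD^{v-t}}{n(n-1)\cdots(n-v+1)}\le e^v(D/n)^{v-t}\le\big(e^2(D/n)^{1/d}\big)^{|J|}.
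\]
Theorem~\ref{thm:main} gives the first statement, and the second follows once we know that $\mu=\Omega(n^{1-1/(qd)})$.

If $d=e(H)/(n-1)$, this is~\eqref{eq:first} with $|\F|\le n!\le n^{n-1}$. For an $H_0$-factor, let $G\subseteq H_0$ attain $d(H_0)=d$, and put $b:=n/v(H_0)$. Every factor contains $b$ disjoint copies of $G$. There are at most $n^{bv(G)}/b!=e^{O(n)}n^{be(G)/d}$ such collections in $K_n$, and we apply~\eqref{eq:first} to them.
\end{proof}

The condition $d=e(H)/(n-1)$ holds for spanning trees and for all $D$-regular $D$-edge-connected graphs, which include Hamilton cycles and their powers. For $H_0$-factors we get fluctuations of order at most $\mu n^{-1/2}$. This improves the bound of order $\mu^{3/4}$ in~\cite{fld} and~\cite[Section 3.2]{ld}, which applies when $q=1$ and $H_0$ contains a cycle.

For the assignment problem on $K_{n,n}$ we have $\kappa\ge n/e$ and $|\F|=n!$, so~\eqref{eq:transitive} gives $\Var M=O(\mu^2/n)$ for every $q>0$. The direct application of patchability in~\cite[Section 3.3]{ld} gives concentration only for $q>1$.

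\subsection{Arbitrary families of graphs}
\begin{theorem}\label{thm:graphs}
For each $n$, let $\G$ be a non-empty isomorphism-invariant family of non-empty subgraphs of $K_n$, with weights as in assumption~\ref{ass}. Then $M(\G)$ fails to be sharply concentrated if and only if there are a fixed graph $G$, with at least one edge and no isolated vertices, and a subsequence along which both of the following hold:
\begin{itemize}
\item[(i)] $n^{v(G)}\mu^{qe(G)}$ is bounded;
\item[(ii)] the probability that $F^*$ contains a copy of $G$ is bounded away from $0$.
\end{itemize}
\end{theorem}

In words, the only obstruction is that the optimum uses a fixed graph of which there are boundedly many affordable copies in expectation.

\begin{proof}
Suppose that $M$ is sharply concentrated. By lemma~\ref{lem:lower}, for each fixed $\delta>0$ the probability in (ii) is at most $o(1)+n^{v(G)}(\delta\mu)^{qe(G)}$. So (i) and (ii) cannot hold together.

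Conversely, suppose that there is no such $G$. It suffices to find, within any subsequence, a further subsequence along which $M/\mu\to1$ in probability. By a diagonal argument, we may assume that $\mu$, and each of the quantities in (i), is either bounded or tends to infinity. Every family is $(\E X)$-Lipschitz in mean, so theorem~\ref{thm:main} settles the case $\mu\to\infty$.

Assume then that $\mu$ is bounded, and fix $\eps>0$ so small that $s:=\eps\mu\le1$. Call $G$ \emph{rare} if $e(G)\le1/\eps$ and (i) holds. Let $\G'$ consist of the members of $\G$ that contain no rare graph, and put $M':=M(\G')$. By hypothesis $M'=M$ with high probability, so the median $m'$ of $M'$ is eventually at most $3\mu$. By~\cite[Proposition 7.1]{ld}, $\Pr(M'>xm')\le2^{1-x^q}$ for all $x\ge0$. Hence all moments of $M'/\mu$ are bounded, and $\E M'=(1+o(1))\mu$.

We show that $\G'$ is $2\eps\mu$-Lipschitz in mean for large $n$. Sets with $|T|\ge1/\eps$ satisfy the condition trivially, so let $1\le|T|<1/\eps$ and cap the weights of $T$ at $s$. If $J_s=\emptyset$, then $M'\le M'_T+s|T|$. Therefore
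\begin{equation}\label{eq:graphs}
\E M'-\E M'_T\le\eps\mu|T|+\E\big[M'\mathbf 1_{\{J_s\ne\emptyset\}}\big].
\end{equation}
Let $\emptyset\ne J\subseteq T$ be a copy of $G$. If $G$ is rare, then $J_s\ne J$ surely. Otherwise, note that the optimal member of $\G'$ has at most $2M'/s$ edges heavier than $s/2$. By symmetry, these edges include $J$ with probability at most
\[
\E\big[(2M'/s)^{e(G)}\big]\Big/\binom n{v(G)}=O(n^{-v(G)}).
\]
Since $\Pr(s/2<X\le s)\ge cs^q$, lemma~\ref{lem:cap} with $z=s/2$ gives
\[
\Pr(J_s=J)=O\big(n^{-v(G)}\mu^{-qe(G)}\big)=o(1).
\]
There are boundedly many $J$ and $G$ to consider. By Cauchy--Schwarz, the last term of~\eqref{eq:graphs} is thus $o(\mu)$ uniformly in $T$, as required.

Theorem~\ref{thm:main} now gives $\Var M'\le C\eps\mu^2$. So for each $\delta>0$ we have $\limsup\Pr(|M-\mu|>\delta\mu)\le C\eps/\delta^2$, and $\eps$ can be arbitrarily small.
\end{proof}

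\section{Proofs}\label{sec:proofs}
Divide all weights by $\lambda$, so that we may take $\lambda=1$, and set
\[
a:=\min(q,1/2),\qquad\eta:=a/8 .
\]
The rescaled weights are supported on an interval $(0,x_*)$ with $x_*\le\infty$, on which they have a continuous positive density $p$. Let $r(x):=p(x)/\Pr(X>x)$ be their hazard rate. We use the following immediate consequences of assumption~\ref{ass}:
\begin{itemize}
\item[(W1)] $x^{1-a}r(x)$ is non-decreasing on $(0,x_*)$;
\item[(W2)] $p(x')\ge2^{-q}p(x)$ whenever $x/2\le x'\le x$;
\item[(W3)] in case (S), $\Pr(X>x)/\Pr(X\le x)\le\kappa x^{-a}$ for $x\ge1$.
\end{itemize}

For $\beta>0$ and a random variable $V$ that is bounded below, write $\Lambda_\beta(V):=-\beta^{-1}\log\E e^{-\beta V}$. The Gibbs variational principle~\cite[Chapter 4]{blm} states that, for every probability measure $Q$ with relative entropy $\KL(Q):=\E_Q\log(dQ/d\Pr)$,
\begin{equation}\label{eq:gibbs}
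\Lambda_\beta(V)\le\E_QV+\KL(Q)/\beta ,
\end{equation}
with equality when $dQ/d\Pr$ is proportional to $e^{-\beta V}$. For a price $L>0$, define
\[
\Delta(\beta,L):=\max_{T\subseteq S}\big\{\mu-\Lambda_\beta(M_T)-L|T|\big\}.
\]
Then $0\le\Delta(\beta,L)\le\mu$. The theorem follows from the next two lemmas, in which $m:=\lceil\beta^{-\eta}\rceil$. The first uses neither (S) nor (L).

\begin{lemma}\label{lem:step}
Let $L(\cdot)$ be positive and non-increasing on $(0,\infty)$, with $L(b)\le b^{-1+4\eta}$ for $b\le1$. Suppose that $A\ge1$, and that $\Delta(b,L(b))\le A\mu b$ for all $b>0$. Then, for $0<\beta\le1$,
\[
\Delta(\beta,L(\beta))\le\Delta(\beta/m,L(\beta))+CA\mu\beta\,\big(A^{-a\eta}+\beta^{a\eta}\big).
\]
\end{lemma}

\begin{lemma}\label{lem:spread}
Assume (S), and let $L(b):=b^{-1+4\eta}$. If $\beta>0$ is sufficiently small in terms of $q$, then
\[
\Delta(\beta/m,L(\beta))\le\Delta(\beta/2,L(\beta/2)).
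\]
\end{lemma}

We first deduce the theorem, and then prove the lemmas.

\begin{proof}[Proof of theorem~\ref{thm:main}]
Take $L(b):=1$ in case (L) and $L(b):=b^{-1+4\eta}$ in case (S). Let
\[
A:=\max\Big(1,\ \sup_{b>0}\frac{\Delta(b,L(b))}{\mu b}\Big).
\]
We first check that $A$ is finite for our fixed family. For small $b$ we have $\mu-\E M_T\le L(b)|T|$ for all $T$, either by (L) or because $L(b)\ge\mu$. Also $\Lambda_b(M_T)\ge\E M_T-b\,\E M^2/2$, since $e^{-x}\le1-x+x^2/2$ for $x\ge0$. So $\Delta(b,L(b))\le b\,\E M^2/2$ for small $b$, and the bound $\Delta\le\mu$ handles all other $b$.

Choose $\beta_0=\beta_0(q)<1$ so that lemma~\ref{lem:spread} applies for $\beta\le\beta_0$, and so that $C\beta_0^{a\eta}\le1/4$ for the constant $C$ of lemma~\ref{lem:step}. For $\beta\le\beta_0$ we have $\Delta(\beta/m,L(\beta))\le A\mu\beta/2$. In case (L) this holds because $L$ is constant and $m\ge2$, and in case (S) it follows from lemma~\ref{lem:spread}. By lemma~\ref{lem:step},
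\[
\frac{\Delta(\beta,L(\beta))}{\mu\beta}\le\frac34A+CA^{1-a\eta}\qquad\text{for }\beta\le\beta_0 .
\]
For $\beta>\beta_0$ the left-hand side is at most $1/\beta_0$. Hence $A\le\max\big(1/\beta_0,(4C)^{1/(a\eta)}\big)$, which depends only on $q$.

Taking $T=\emptyset$ in the definition of $\Delta$ gives $\mu-\Lambda_\beta(M)\le A\mu\beta$, which is~\eqref{eq:main}. The variance bound follows by letting $\beta\to0$, and the tail bound by Markov's inequality with the optimal $\beta$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:step}]
Fix $\beta\le1$, write $L:=L(\beta)$, and let $T$ attain the maximum in $\Delta(\beta,L)$. We work with the family $\{F\setminus T:F\in\F\}$ on the ground set $S\setminus T$. Write $W:=M_T$ for its optimum, $W_U:=M_{T\cup U}$, and $\mu':=\mu-L|T|$. Then $\Lambda_\beta(W)=\mu'-\Delta(\beta,L)$. By the definition of $\Delta$,
\begin{equation}\label{eq:price}
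\Lambda_b(W_U)\ge\mu'-\Delta(b,L')-L'|U|
\end{equation}
for all $b>0$, $0<L'\le L$ and $U\subseteq S\setminus T$.

\medskip\noindent\emph{Step 1: Replicas.}
For $0\le\theta<x_*$, let $Y$ have i.i.d.\ coordinates distributed as $X$ conditioned on $X>\theta$. Let $Z^1,Z^2,\dots$ be copies of the weight vector, independent of each other and of $Y$. Define the replica $X^j$ by
\[
X^j_i:=\begin{cases}Z^j_i&\text{if }Z_i^j\le\theta,\\ Y_i&\text{otherwise.}\end{cases}
\]
Each replica has the law of the original weights. Let $W^j$, $W^j_U$ and $F^j$ be its optima and its optimal set, and let $I^j:=\{i\in F^j:Z^j_i>\theta\}$. Put
\[
g_\theta(Y):=\E[W^1\mid Y],\qquad\Phi(\theta):=\Lambda_\beta(g_\theta(Y)),
\]
so that $\Phi(0)=\mu'-\Delta(\beta,L)$.

Let $Q=Q_\theta$ have density proportional to $e^{-\beta g_\theta(Y)}$. This changes only the law of $Y$, and $\Phi(\theta)=\E_QW^j+\KL(Q)/\beta$ for every $j$. So~\eqref{eq:gibbs} gives
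\begin{equation}\label{eq:transfer}
\Lambda_b(V)\le\Phi(\theta)+\E_Q[V-W^1]\qquad\text{for all }b\ge\beta .
\end{equation}
With $N$ and $\Xi$ evaluated in the first replica, define
\[
k(y):=\E_QN(y),\qquad h(y):=\E_Q\Xi(y),\qquad R:=\E_QY_{I^1\cap I^2}.
\]
These all depend on $\theta$, and $k(\theta)=\E_Q|I^j|$.

\begin{claim}\label{cl:derivative}
The function $\Phi$ is continuous and non-decreasing on $[0,x_*)$. For $0<\theta<x_*$ and any $B>0$,
\[
\Phi'(\theta)\le4e\,\beta\,\theta^{a-1}\Big(B^{1-a}R+\E_Q\sum_{i\in F^1}\chi(X^1_i)\Big),
\]
where $\chi(x):=x^{1-a}\min(x,1/\beta)\mathbf 1_{\{x>B\}}$.
\end{claim}

\begin{proof}[Proof of claim]
Let $\alpha_{\theta,y}$ be the law of a weight that is replaced by $y$ whenever it exceeds $\theta$. Then $g_\theta(y)$ is the integral of the Lipschitz function $W$ against $\bigotimes_i\alpha_{\theta,y_i}$. Let $\omega_\theta$ be the law of $Y_i$. When integrated against Lipschitz functions, these laws satisfy
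\[
\partial_\theta\alpha_{\theta,y}=p(\theta)(\delta_\theta-\delta_y)=r(\theta)(\alpha_{\theta,\theta}-\alpha_{\theta,y}),
\qquad
\partial_\theta\omega_\theta=r(\theta)(\omega_\theta-\delta_\theta),
\]
where $\delta_x$ is the point mass at $x$. Let $\gamma_i\ge0$ be the amount by which $g_\theta(Y)$ drops when $Y_i$ is changed to $\theta$. The product rule gives $\partial_\theta g_\theta=-r(\theta)\sum_i\gamma_i$, and then
\[
\frac d{d\theta}\E e^{-\beta g_\theta(Y)}=r(\theta)\sum_i\E\big[e^{-\beta g_\theta(Y)}\big(\beta\gamma_i+1-e^{\beta\gamma_i}\big)\big].
\]
Hence
\begin{equation}\label{eq:derivative}
\Phi'(\theta)=\sum_i\frac{r(\theta)}\beta\,\E_Q\big[e^{\beta\gamma_i}-1-\beta\gamma_i\big]\ge0 .
\end{equation}
Continuity at $0$ holds because $\Pr(X\le\theta)\to0$ as $\theta\to0$.

Fix $i$ and condition on the other coordinates of $Y$. When $Y_i=x$, let $u(x)$ be the value of $\gamma_i$, and let $\pi(x)$ be the conditional probability that $i\in I^1$. The derivative of $W^1$ in $Y_i$ is almost everywhere the indicator of $\{i\in I^1\}$, so $u(x)=\int_\theta^x\pi\le x$. Under $Q$, the conditional density of $Y_i$ on $(\theta,x_*)$ is $p\,e^{-\beta u}/\mathcal N$ for a normalising constant $\mathcal N$. Since $1-(1+v)e^{-v}\le\min(v,1)^2$ for $v\ge0$, the conditional value of the $i$th term of~\eqref{eq:derivative} is at most
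\begin{equation}\label{eq:term}
\frac{\beta r(\theta)}{\mathcal N}\int_\theta^{x_*}p(z)\min\big(u(z),1/\beta\big)^2\,dz .
\end{equation}

Given $z$, choose $z'\in[\theta,z]$ with $u(z')=\min(u(z),1/\beta)$. Split $[\theta,z']$ into the part $P_1$ below $B$ and the part $P_2$ above $B$. By Cauchy--Schwarz and $a\le1/2$,
\[
\Big(\int_{P_1}\pi\Big)^2\le2B^{1-a}\int_{P_1}x^a\pi(x)^2\,dx .
\]
On the other part,
\[
\Big(\int_{P_2}\pi\Big)^2\le2\int_{P_2}\pi u\le2\int_{P_2}\pi(x)\min(x,1/\beta)\,dx .
\]
Put $f(x):=B^{1-a}x\pi(x)^2+\pi(x)\chi(x)$. As $e^{1-\beta u}\ge1$ on $[\theta,z']$, we get
\[
\min\big(u(z),1/\beta\big)^2\le4e\int_\theta^ze^{-\beta u(x)}x^{a-1}f(x)\,dx .
\]
Insert this in~\eqref{eq:term} and exchange the order of integration. By (W1), we have $r(\theta)\Pr(X>x)\,x^{a-1}\le\theta^{a-1}p(x)$ for $x\ge\theta$. So~\eqref{eq:term} is at most
\[
4e\,\beta\,\theta^{a-1}\int_\theta^{x_*}f(x)\,\frac{p(x)e^{-\beta u(x)}}{\mathcal N}\,dx .
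\]
The replicas are independent given $Y$, so $\pi(Y_i)^2$ is the conditional probability that $i\in I^1\cap I^2$. Averaging over the other coordinates and summing over $i$ proves the claim.
\end{proof}

\noindent\emph{Step 2: Making the heavy elements free.}
Let $U_j:=I^1\cup\dots\cup I^j$, with $U_0:=\emptyset$. Let $\mathcal H_j$ be the $\sigma$-algebra generated by $Z^1,\dots,Z^j$, by $F^1,\dots,F^j$ and by $(Y_i)_{i\in U_j}$. These $\sigma$-algebras increase with $j$, and $W^j$ is $\mathcal H_j$-measurable.

\begin{claim}\label{cl:harris}
For $j\ge0$, $b>0$ and $0<L'\le L$, under the untilted measure,
\[
\E\Big[\exp\Big(-b\big(W^{j+1}_{U_j}+L'|U_j|\big)\Big)\,\Big|\,\mathcal H_j\Big]\le\exp\Big(-b\big(\mu'-\Delta(b,L')\big)\Big).
\]
\end{claim}

\begin{proof}[Proof of claim]
Fix the values of $Z^1,\dots,Z^j$, and fix candidates for the sets $F^1,\dots,F^j$. These determine $U:=U_j$. Fix also $(Y_i)_{i\in U}$. The weight of each candidate in its own replica is now determined. Raising some $Y_i$ with $i\notin U$ leaves these weights unchanged, and can only raise the weights of competing sets. So the event that all $j$ candidates are optimal is increasing in $(Y_i)_{i\notin U}$.

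The average of $\exp(-bW_U^{j+1})$ over $Z^{j+1}$ is a decreasing function of $(Y_i)_{i\notin U}$, and does not involve the values we have fixed. Harris' inequality~\cite{harris} says that an increasing and a decreasing function of independent variables have non-positive covariance. So the conditional expectation of $\exp(-bW_U^{j+1})$, given that the candidates are optimal, is at most $\E e^{-bW_U}$. Now apply~\eqref{eq:price}.
\end{proof}

We use this claim twice. First take $b=\beta/m$ and $L'=L$, and recall that $W^{j+1}\ge W^{j+1}_{U_j}$. Conditioning successively on $\mathcal H_{m-1},\dots,\mathcal H_0$ gives
\[
\Lambda_\beta\Big(\frac1m\sum_{j=0}^{m-1}\big(W^{j+1}+L|U_j|\big)\Big)\ge\mu'-\Delta(\beta/m,L).
\]
Since $\E_Q|U_j|\le mk(\theta)$, inequality~\eqref{eq:transfer} yields
\begin{equation}\label{eq:end}
\Phi(\theta)\ge\mu'-\Delta(\beta/m,L)-mLk(\theta).
\end{equation}
Next take $j=1$, $b\ge\beta$ and $L'=L(b)$. The claim and the hypothesis of the lemma give $\Lambda_b(W^2_{I^1}+L(b)|I^1|)\ge\mu'-A\mu b$. Testing with the set $F^2$ shows that $W^2_{I^1}\le W^2-Y_{I^1\cap I^2}$. So by~\eqref{eq:transfer},
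\begin{equation}\label{eq:overlap}
R\le A\mu b+L(b)k(\theta)+\Phi(\theta)-\mu'\qquad\text{for all }b\ge\beta .
\end{equation}

\medskip\noindent\emph{Step 3: Heavy elements are rare.}
In this step we consider only those $\theta>0$ with $\Phi(\theta)\le\mu'$. Let $y>0$ and $b\ge\beta$. Lemma~\ref{lem:lower} with $\phi(x)=e^{-bx}$, followed by~\eqref{eq:price}, gives
\[
\Lambda_b\big(W^1-\Xi(y)/2+c_0N(y)/b\big)\ge\Lambda_b(W)\ge\mu'-A\mu b .
\]
By~\eqref{eq:transfer}, $h(y)\le2A\mu b+2c_0k(y)/b$. Choose $b=\beta+16c_0/y$ and use $k(y)\le2h(y/2)/y$ to get
\[
h(y)\le2A\mu(\beta+16c_0/y)+\tfrac14h(y/2).
\]
Since $h$ is bounded, iterating gives $h(y)\le CA\mu(\beta+1/y)$. Therefore
\begin{equation}\label{eq:rare}
k(y)\le CA\mu\,\frac{\beta+1/y}{y}\qquad\text{for all }y>0 .
\end{equation}
Now $(\beta+1/y)\min(y,1/\beta)\le2$, so summing over the ranges $(2^jB,2^{j+1}B]$ gives
\[
\E_Q\sum_{i\in F^1}\chi(X_i^1)\le\sum_{j\ge0}k(2^jB)\,\chi(2^{j+1}B)\le CA\mu B^{-a}.
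\]
Take $B=A\mu/R$ in claim~\ref{cl:derivative}, or let $B\to\infty$ if $R=0$. This gives
\begin{equation}\label{eq:slope}
\Phi'(\theta)\le C\beta\,\theta^{a-1}(A\mu)^{1-a}R^a .
\end{equation}

We have two bounds on $R$. First, $R\le\E_QW^1\le\Phi(\theta)\le\mu$. Second, suppose that $1\le\theta\le1/\beta$, and put $b:=\max(\beta,\theta^{-1-2\eta})$. Then $L(b)\le\theta^{(1+2\eta)(1-4\eta)}\le\theta^{1-2\eta}$, and $k(\theta)\le CA\mu\theta^{-2}$ by~\eqref{eq:rare}. So~\eqref{eq:overlap} gives
\begin{equation}\label{eq:R}
R\le CA\mu\big(\beta+\theta^{-1-2\eta}\big).
\end{equation}

\medskip\noindent\emph{Step 4: Integration.}
Let $\theta_1:=\beta^{-1+\eta}$ if this is less than $x_*$. Otherwise choose $\theta_1<x_*$ so close to $x_*$ that $mLk(\theta_1)\le\mu\beta^{1+\eta}$. This is possible because $k(\theta)\le|S|\Pr(X>\theta)$.

Let $\theta_2$ be the largest $\theta\in[0,\theta_1]$ with $\Phi(\theta)\le\mu'$. Step 3 applies throughout $(0,\theta_2]$. We integrate~\eqref{eq:slope}, using $R\le\mu$ for $\theta\le\sqrt A$ and~\eqref{eq:R} for larger $\theta$:
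\begin{align*}
\Phi(\theta_2)-\Phi(0)
&\le C\mu\beta\Big(A^{1-a}\int_0^{\sqrt A}\theta^{a-1}\,d\theta
+A\beta^a\int_0^{\theta_1}\theta^{a-1}\,d\theta\\
&\hspace{5em}+A\int_{\sqrt A}^\infty\theta^{-1-2a\eta}\,d\theta\Big)\\
&\le CA\mu\beta\,\big(A^{-a\eta}+\beta^{a\eta}\big).
\end{align*}
If $\theta_2<\theta_1$, then $\Phi(\theta_2)=\mu'$. If $\theta_2=\theta_1$, we use~\eqref{eq:end}. Its last term is at most $CA\mu\beta^{1+\eta}$, either by the choice of $\theta_1$ or because~\eqref{eq:rare} gives
\[
mLk(\theta_1)\le2\beta^{-\eta}\cdot\beta^{-1+4\eta}\cdot CA\mu\beta^{2-2\eta}.
\]
In all cases $\Phi(\theta_2)\ge\mu'-\Delta(\beta/m,L)-CA\mu\beta^{1+\eta}$. Since $\Phi(0)=\mu'-\Delta(\beta,L)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:spread}]
Fix $T\subseteq S$, and put $s:=m/(2\beta)$. We bound $\Lambda_{\beta/2}(M^{(s)})$ from both sides, where the weights of $T$ are capped at $s$.

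By lemma~\ref{lem:cap} with $z=0$, together with (S) and (W3), we have $\Pr(J_x=J)\le x^{-a|J|}$ for $x\ge1$ and $J\subseteq T$. Summing over $J$ gives $\E e^{|J_x|}\le\exp(e|T|x^{-a})$. Let $Q$ have density proportional to $e^{-\beta M_T/m}$. Applying~\eqref{eq:gibbs} to $-|J_x|$ with parameter $1$, we get
\[
\E_Q|J_x|\le\KL(Q)+e|T|x^{-a}.
\]
This also holds for $x<1$, since $|J_x|\le|T|$.

The function $x\mapsto M^{(x)}$ is continuous and piecewise linear, with $M^{(0)}=M_T$ and derivative $|J_x|$ almost everywhere. Hence
\[
\E_QM^{(s)}\le\E_QM_T+s\KL(Q)+6s^{1-a}|T|.
\]
For small $\beta$ we have $m\ge4$, so $s+2/\beta\le m/\beta$. By~\eqref{eq:gibbs} and its case of equality,
\begin{equation}\label{eq:above}
\Lambda_{\beta/2}(M^{(s)})\le\Lambda_{\beta/m}(M_T)+6s^{1-a}|T|.
\end{equation}

For the other direction, write $L':=L(\beta/2)$ and $\Delta':=\Delta(\beta/2,L')$. Since $M^{(s)}=\min_{J\subseteq T}(M_J+s|J|)$,
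\begin{align*}
\E e^{-\beta M^{(s)}/2}
&\le\sum_{J\subseteq T}\exp\Big(-\frac\beta2\big(\mu-\Delta'+(s-L')|J|\big)\Big)\\
&=e^{-\beta(\mu-\Delta')/2}\big(1+e^{-\beta(s-L')/2}\big)^{|T|}.
\end{align*}
Here $\beta s/2=m/4$ and $\beta L'/2\le1$, so
\begin{equation}\label{eq:below}
\Lambda_{\beta/2}(M^{(s)})\ge\mu-\Delta'-2\beta^{-1}e^{1-m/4}|T|.
\end{equation}

Finally, $s\le\beta^{-1-\eta}$ and $a=8\eta$ give $s^{1-a}\le\beta^{-1+7\eta}$. As $m\ge\beta^{-\eta}$, it follows that $6s^{1-a}+2\beta^{-1}e^{1-m/4}\le L(\beta)$ once $\beta$ is small in terms of $q$. Combining~\eqref{eq:above} and~\eqref{eq:below} then gives $\mu-\Lambda_{\beta/m}(M_T)-L(\beta)|T|\le\Delta'$ for every $T$.
\end{proof}

It remains to prove the two elementary lemmas. Both rest on the fact that an optimal set stays optimal if we lower weights inside it or raise weights outside it. The second assertion of lemma~\ref{lem:lower} is the analogue of one direction of Aldous' theorem~\cite{aldous-weak}, and uses the same idea.

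\begin{proof}[Proof of lemma~\ref{lem:lower}]
Partition the weight vectors that have a unique optimal set according to the pair $(F^*,I)$, where $I:=\{i\in F^*:X_i>y\}$. On each part, consider the map that replaces $X_i$ by $(X_i+y)/2$ for $i\in I$. It sends the part injectively into itself, and lowers $M$ by $\Xi(y)/2$. Its Jacobian is $2^{-|I|}$, and by (W2) it multiplies the joint density by at least $2^{-q|I|}$. Changing variables and summing over the parts gives the inequality.

Now fix $0<\delta\le1$, let $y:=\delta\mu$, and let $\phi$ be the indicator of $[0,(1-\delta/4)\mu]$. Consider the event that $M\le(1+\delta/4)\mu$ and $F^*$ has an element of weight at least $2\delta\mu$. On this event $\Xi(y)\ge\delta\mu$ and $N(y)\le2/\delta$. So its probability is at most $e^{2c_0/\delta}\,\Pr(M\le(1-\delta/4)\mu)$. If $M$ is sharply concentrated, both this bound and $\Pr(M>(1+\delta/4)\mu)$ tend to $0$.
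\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:cap}]
Set the weights of $J$ equal to $s$, cap those of $T\setminus J$ at $s$, and let $F$ be the first optimal set for the resulting weights. Let $\mathcal E$ be the event that $J\subseteq F$ and that $X_i\le s$ for all $i\in(F\cap T)\setminus J$. This event depends only on the weights outside $J$, and
\[
\{J_s=J\}=\mathcal E\cap\{X_i>s\text{ for all }i\in J\}.
\]
So $\Pr(J_s=J)=\Pr(\mathcal E)\Pr(X>s)^{|J|}$.

Suppose instead that $\mathcal E$ holds and that $z<X_i\le s$ for all $i\in J$. The true weights then arise from the modified ones by lowering weights inside $F$ and raising weights outside $F$, so $F=F^*$ almost surely. Therefore
\[
\Pr(\mathcal E)\,\Pr(z<X\le s)^{|J|}\le\Pr\big(J\subseteq\{i\in F^*:X_i>z\}\big).\qedhere
\]
\end{proof}

\section{Other weight distributions}\label{sec:other}
Suppose that the weights are supported on an interval $(0,x_*)$, have a continuous positive density there, and satisfy (W1) and (W2) for some $q>0$. Half-normal weights and gamma weights with shape at least $1$ are examples. Both conditions are invariant under scaling, and (W1) implies that all moments are finite. So case (L) of theorem~\ref{thm:main} holds for such weights, with the same proof.

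Case (S) holds too, if we define $\lambda$ by $\Pr(X>\lambda)=e^{-1/\kappa}$. Indeed, put $\rho(x):=-\log\Pr(X>x)$. By (W1), $\rho(x)/x^a$ is non-decreasing. So for $\lambda\le x<x_*$,
\[
\frac{\Pr(X>x)}{\Pr(X\le x)}\le\frac1{\rho(x)}\le\kappa\,(x/\lambda)^{-a},
\]
which is (W3) after rescaling.

\section{Upper tail bound}
The upper tail need not be subgaussian, as a single exponential weight shows. For $q<1$ we have no bound on the scale $\sqrt{\lambda\mu}$ beyond Chebyshev's inequality. For $q\ge1$, a standard log-concavity argument gives exponential decay on this scale.

\begin{proposition}
In the setting of theorem~\ref{thm:main}, suppose that $q\ge1$, and let $\sigma^2:=2C\lambda\mu$ be the variance bound given there. Then, for all $x\ge0$,
\[
\Pr\big(M\ge\mu+(2+4x)\sigma\big)\le\tfrac14\cdot3^{-x}.
\]
\end{proposition}

\begin{proof}
For $q\ge1$, $M$ is a concave function of the vector $(X_i^q)_{i\in S}$, which has a log-concave density. By Pr\'ekopa's theorem~\cite{prekopa}, marginals of log-concave functions are log-concave. Hence $\psi(z):=\Pr(M\ge z)$ is log-concave in $z$. Chebyshev's inequality gives $\psi(\mu-2\sigma)\ge3/4$ and $\psi(\mu+2\sigma)\le1/4$. Beyond $\mu+2\sigma$, the function $\log\psi$ therefore decreases at rate at least $(\log3)/(4\sigma)$.
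\end{proof}

\begin{thebibliography}{99}
\bibitem{aldous-zeta} D.~Aldous. The $\zeta(2)$ limit in the random assignment problem. \emph{Random Structures Algorithms} 18 (2001), 381--418.
\bibitem{aldous-weak} D.~Aldous. Weak concentration for first passage percolation times on graphs and general increasing set-valued processes. arXiv:1604.06418, 2016.
\bibitem{average} \emph{An average-case Talagrand inequality with applications to quantum speedups}. arXiv:2612.10644, 2026.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{chatterjee} S.~Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem{fld} L.~Federico and J.~Larsson Danielsson. Minimal $H$-factors and covers. Preprint, 2023.
\bibitem{fknp} K.~Frankston, J.~Kahn, B.~Narayanan and J.~Park. Thresholds versus fractional expectation-thresholds. \emph{Ann. of Math.} 194 (2021), 475--495.
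\bibitem{friedgut} E.~Friedgut, with an appendix by J.~Bourgain. Sharp thresholds of graph properties, and the $k$-SAT problem. \emph{J. Amer. Math. Soc.} 12 (1999), 1017--1054.
\bibitem{frieze} A.~Frieze. On the value of a random minimum spanning tree problem. \emph{Discrete Appl. Math.} 10 (1985), 47--56.
\bibitem{fps} A.~Frieze, W.~Pegden and G.~Sorkin. The distribution of minimum-weight cliques and other subgraphs in graphs with random edge weights. arXiv:1606.04925, 2016.
\bibitem{harris} T.~E.~Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56 (1960), 13--20.
\bibitem{ld} J.~Larsson Danielsson. A concentration inequality for random combinatorial optimisation problems. arXiv:2407.12672, 2024.
\bibitem{mordant} G.~Mordant. A central limit theorem for the random assignment problem. arXiv:2608.05123, 2026.
\bibitem{mnsz} E.~Mossel, J.~Niles-Weed, N.~Sun and I.~Zadik. A second moment proof of the spread lemma. Preprint, 2022.
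\bibitem{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.
\bibitem{talagrand} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81 (1995), 73--205.
\bibitem{talagrand-small} M.~Talagrand. Are many small sets explicitly small? \emph{Proc. 42nd ACM Symposium on Theory of Computing} (2010), 13--36.
\bibitem{warnke} L.~Warnke. On the method of typical bounded differences. \emph{Combin. Probab. Comput.} 25 (2016), 269--299.
\bibitem{wastlund} J.~W\"astlund. The variance and higher moments in the random assignment problem. \emph{Link\"oping Studies in Mathematics} 8, 2005.
\end{thebibliography}
\end{document}
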